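# Matching Regret Bounds for Succinct Stochastic Bandits on the Full Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Honorio introduced a general notion of succinctness for stochastic linear bandits and proved regret lower bounds on specially constructed action sets. We determine the regret, up to constant factors, on the *full* action set, which contains every action allowed by their normalization. Our results cover every finite-dimensional model in which a combination of two succinct units is 2-succinct. They also cover orthogonally decomposable tensors of fixed order with largest side at least three.

If the parameter has coefficients $\sigma_i$ with sum at most one, a single policy has regret $O(\sum_i\min(n\sigma_i,m_i\sqrt n))$, where $m_i$ counts the degrees of freedom of the $i$-th component. No policy improves on this order uniformly over the parameters with comparable or smaller coefficients. The bound has no logarithmic factor, and the policy knows neither the horizon nor the succinctness level. For example, matrices of rank at most $s\ge2$ have minimax regret $\Theta(\min(n,s(d_1+d_2)\sqrt n))$ on the operator-norm ball. Some hypothesis on the model is necessary: without one, 2-succinct parameters can force regret $\Omega(n^{2/3})$.

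## 1 Introduction

In a stochastic linear bandit, an agent plays an action $A_t$ in each of $n$ rounds and observes a noisy reward with mean $\langle A_t,\theta\rangle$. In high dimensions, the unknown $\theta$ is usually assumed to be built from a few simple pieces, such as entries, rows or rank-one matrices. One hopes that the regret then depends only on the complexity of those pieces.

Zeng and Honorio [21] describe such structures through a set of *succinct units*. The units induce a norm $Q$ that bounds the actions and a dual norm $R$ that bounds the parameter. They construct subsets of the ball $\mathcal B=\{A:Q(A)\le1\}$ on which informative actions are costly, and obtain lower bounds of order $n^{2/3}$ in the data-poor regime. Their framework has no matching algorithm, and tensors are left open.

We solve the bandit problem on $\mathcal B$ itself for a broad class of models. In the standard examples, $\mathcal B$ is a hypercube, a product of balls, or a spectral-norm ball. The main difficulty is that the components of $\theta$ can have very different sizes. The agent must search for small components while collecting the reward of large ones, whose directions it knows only approximately.

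**Table 1:** Results for $s$-succinct parameters, with $s\ge2$ at most the largest possible succinctness level. The two columns concern different action sets. $C_{\min}$ is the exploration constant of [21]. Tensors have fixed order and largest side $d\ge3$.

| | Lower bound of [21], on a subset of $\mathcal B$ | Minimax regret on $\mathcal B$ |
|---|---|---|
| Entry-sparse vector | $\min(C_{\min}^{-1/3}s^{2/3}n^{2/3},\sqrt{dsn})$ | $\Theta(\min(n,s\sqrt n))$ |
| Group-sparse matrix | $\min(C_{\min}^{-1/3}s^{2/3}n^{2/3},\sqrt{d_1d_2sn})$ | $\Theta(\min(n,sd_2\sqrt n))$ |
| Low-rank matrix | $\min(C_{\min}^{-1/3}s^{1/3}n^{2/3},\sqrt{d_1d_2n})$ | $\Theta(\min(n,s(d_1+d_2)\sqrt n))$ |
| Orthogonally decomposable tensor | None | $\Theta(\min(n,sd\sqrt n))$ |

**Related Work.** For entry-sparse parameters, the $n^{2/3}$ rate on general action sets is studied in [8, 10]. On the hypercube, $O(s\sqrt{n\log n})$ is attainable without knowing $s$ [13, Chapter 23]. On one Euclidean ball the rate is $d\sqrt n$ [17]. The first two rows of Table 1 split into independent coordinates or groups, so they are close to these results.

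Matrices and tensors do not split in this way. General low-rank algorithms have regret $\tilde O((d_1+d_2)^{3/2}\sqrt{sn})$ [11, 14], and [14] proves a lower bound of order $sd\sqrt n$ for Frobenius-bounded actions. For rank-one actions, rates that are sharp up to logarithms are known for phase retrieval [12] and adversarial bandit PCA [4]. With such actions, tensors of order $q$ cost $\Omega(\sqrt{d^qn})$ [9].

Abstract spectral theories such as [7] take a spectral map on the whole space as an axiom. We derive a decomposition of every vector from a condition on pairs of units.

Several of our tools have precedents. The upper bound has the form of the oracle inequalities of Donoho and Johnstone [5]. The sampling probabilities and the induction over epochs adapt inverse-gap weighting [1, 19]. Condition (R2) below is a form of norm decomposability [16], whose weak version for tensors appears in [20]. The curvature argument in Appendix A is in the spirit of Federer's sets of positive reach [6].

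**Contributions.** First, in Section 3.1, we show that one condition on pairs of units yields a singular value decomposition and dimension-free geometric estimates. Second, in Sections 3.2 and 3.3, we prove an upper bound on $\mathcal B$ for each parameter and a matching local minimax lower bound. Third, in Section 4, we derive Table 1, treat approximately succinct parameters, and show that the axioms of [21] alone do not give such rates.

## 2 Preliminaries

We recall the setting of [21] and then state the information inequality used in the lower bound.

### 2.1 Problem setting

**Vector Space.** Let $\mathbb V$ be a finite-dimensional Euclidean space. Let $\mathcal U=-\mathcal U$ be a closed spanning set of vectors of length one, called *units*. Define
$$Q(X)=\max_{E\in\mathcal U}\langle X,E\rangle,\qquad \mathcal B=\{A:Q(A)\le1\},\qquad R(X)=\max_{A\in\mathcal B}\langle A,X\rangle .$$
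Then $Q\le\|\cdot\|\le R$.

A family of units $\{E_i\}$ is a *support* if $\sum_i|\langle E,E_i\rangle|\le1$ for every unit $E$. Equivalently, every signed sum $\sum_i\pm E_i$ lies in $\mathcal B$. Supports are orthonormal, and limits of supports are supports.

A *decomposition* of $X$ is an expression $X=\sum_ix_iE_i$ over a support, with all $x_i>0$. If there is one with at most $s$ terms, $X$ is *$s$-succinct*. The $s$-succinct vectors form a closed set. By [21, Lemmas 3.1 and 3.2],
$$Q(X)=\max_ix_i,\qquad R(X)=\sum_ix_i .$$
A unit with the largest coefficient is called *leading*. It maximizes $\langle X,\cdot\rangle$ on $\mathcal U$, so it is a nearest unit to $X$.

**Stochastic Linear Bandit.** In round $t$, a policy $\pi$ plays $A_t\in\mathcal B$ and observes $y_t=\langle A_t,\theta\rangle+\eta_t$. The $\eta_t$ are independent standard Gaussians, and $R(\theta)\le1$ throughout. The regret is
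$$R_n^\pi(\theta)=\mathbb E\sum_{t=1}^n\big(R(\theta)-\langle A_t,\theta\rangle\big).$$

**Notation.** For an orthogonal projection $P$, we write $P^\perp=\mathrm{Id}-P$. The letters $c,C$ denote positive constants that may change between lines.

### 2.2 Techniques for lower bound construction

We use the Bakry–Émery criterion [3]. On a compact connected Riemannian manifold with Ricci curvature at least $1/v$, the uniform law satisfies
$$\mathrm{Ent}(f^2)\le2v\,\mathbb E\|\nabla f\|^2 .\tag{1}$$
By Herbst's argument, a centered function with $\|\nabla f\|^2\le\lambda$ is then sub-Gaussian with variance proxy $v\lambda$. We may take $v=1/m$ for a product of unit spheres $S^{m+1}$. For $SO(d)$ with $d\ge3$ and the Frobenius metric, we may take $v=4/(d-2)$ [15].

The next lemma combines arguments from [2] and [18].

**Lemma 2.1.** *Let $\xi$ have such a uniform law. Let $\theta(\xi)$ be smooth and centered, with $\|\nabla\langle A,\theta(\xi)\rangle\|^2\le\lambda$ for all $A\in\mathcal B$. Then every policy satisfies $\mathbb E\langle A_t,\theta(\xi)\rangle\le v\lambda\sqrt n$ for all $t\le n$.*

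*Proof.* Let $p_\xi$ be the density of the trajectory relative to its law under the zero parameter. The score is $\nabla\log p_\xi=\sum_t\eta_t\nabla\langle A_t,\theta(\xi)\rangle$, whose second moment is at most $n\lambda$. Apply (1) to $\sqrt{p_\xi}$ and integrate over trajectories. This bounds the mutual information between $\xi$ and the trajectory by $\mathsf I\le vn\lambda/2$. Sub-Gaussianity and the Donsker–Varadhan inequality give $\mathbb E\langle A_t,\theta(\xi)\rangle\le\sqrt{2v\lambda\mathsf I}\le v\lambda\sqrt n$. $\square$

## 3 Main results

We first describe the models and their geometry. We then prove the upper and lower bounds.

### 3.1 Succinctness model

**Definition 3.1** (additive model)**.** A model is *additive* if every linear combination of two units is 2-succinct.

All three examples of [21] are additive. The policy will use only the following properties, which also hold for some non-additive models.

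**Definition 3.2** (regular block)**.** A *block* is a model with a family of *admissible* supports that is closed under subsets and limits. Its parameter set $\Theta$ consists of the vectors that decompose over an admissible support.

Let $L\ge1$. The block is *$L$-regular of size $m$* if each unit $E$ has an orthogonal projection $P_E$, whose kernel $\mathbb W_E$ contains $E$ and has dimension $m$, such that the following hold.

- **(R1)** $\|P_E^\perp A-E\|^2\le L(1-\langle A,E\rangle)$ for all $A\in\mathcal B$.
- **(R2)** For an admissible support $\{E_i\}$, the $P_{E_i}$ commute and $P_{E_i}E_j=E_j$ for $i\ne j$. Their product $P$ satisfies $\sum_iE_i+PY/L\in\mathcal B$ for all $Y\in\mathcal B$.
- **(R3)** Some set $\mathcal N$ of at most $e^{Lm}$ units satisfies $Q(X)\le2\max_{F\in\mathcal N}|\langle X,F\rangle|$ for all $X$. Moreover, $R\le e^{Lm}Q$.

An *$L$-regular model* is an orthogonal direct sum of $L$-regular blocks, whose sizes $m_b$ may differ. Its units are those of the blocks, and its parameter set is $\Theta=\prod_b\Theta_b$. In such a sum, $Q(X)=\max_bQ(X_b)$ and $R(X)=\sum_bR(X_b)$.

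The next two results are proved in Appendix A.

**Theorem 3.1.** *In an additive model:*

1. *Every combination of $k$ units is $k$-succinct. In particular, every vector has a decomposition.*
2. *The model is $L$-regular for a universal constant $L$, with all supports admissible.*
3. *Every vector in $\mathbb W_E$ is 2-succinct, and $\|P_E^\perp A\|^2\le2$ for $A\in\mathcal B$. Also, $\sum_i\|P_{E_i}^\perp F\|^2\le144$ for every support $\{E_i\}$ and unit $F$.*

A *tensor block* of order $q\ge3$ is $\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_q}$, with the rank-one tensors of length one as units. A family is admissible if its factors are orthonormal in every mode. Thus $\Theta$ is the set of orthogonally decomposable tensors.

**Lemma 3.2.** *A tensor block is $L$-regular of size $m=1+\sum_l(d_l-1)$, where $L$ depends only on $q$.*

For a decomposition $X=\sum_ix_iE_i$ and $\tau>0$, put $\phi_\tau(X)=\sum_i\min(x_i,\tau)$. The following identity shows that this does not depend on the decomposition.

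**Lemma 3.3.** $\displaystyle\phi_\tau(X)=\min_{A\in\mathcal B}\{R(X)-\langle A,X\rangle+\tau R(A)\}$.

*Proof.* Let $a_i=\langle A,E_i\rangle\in[-1,1]$. Signed sums of a support lie in $\mathcal B$, so
$$\sum_i|a_i|\le R(A).\tag{2}$$
The objective is therefore at least $\sum_i[x_i(1-a_i)+\tau|a_i|]\ge\phi_\tau(X)$. Equality holds at $A=\sum_{x_i>\tau}E_i$. $\square$

Let $\theta\in\Theta$ have coefficients $\sigma_{b,i}$ in block $b$. The quantity that governs its regret is
$$\Phi_n(\theta)=\sum_{b,i}\min(n\sigma_{b,i},\,m_b\sqrt n)=n\sum_b\phi_{m_b/\sqrt n}(\theta_b).$$

### 3.2 General upper bound

**Theorem 3.4.** *For every $L$-regular model there is a policy $\pi$ on $\mathcal B$, depending only on the model, such that*
$$R_n^\pi(\theta)\le C\,\Phi_n(\theta)$$
*for all $n\ge1$ and all $\theta\in\Theta$ with $R(\theta)\le1$. The constant $C$ depends only on $L$.*

The policy drops each estimated component with probability inversely proportional to its size. It fills the space left free with random noise.

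*Proof.* We run one copy of the policy in each block, with independent randomness and a common schedule. The regret is a sum over blocks. We therefore fix a block and omit its index. The other blocks enter only through $y_t$, which satisfies $|y_t|\le1+|\eta_t|$.

**Step 1: Exploration noise.** Let $G$ be a standard Gaussian vector in the block. By (R3), there is $C_1$ such that $\mathbb P(Q(G)>C_1\sqrt m)\le1/12$. Define
$$W=\frac{G\,\mathbf 1\{Q(G)\le C_1\sqrt m\}}{LC_1\sqrt m},\qquad \Sigma=\mathbb E[WW^\top],\qquad Z=\Sigma^{-1}W .$$
By Cauchy–Schwarz and the Gaussian fourth moment, truncation removes at most half of the variance in any direction. Hence $\Sigma\succeq\mathrm{Id}/(2L^2C_1^2m)$. It follows that $\langle Z,Y\rangle$ has sub-Gaussian norm at most $C\sqrt m\|Y\|$. Also, $W$ and $Z$ are centered, $LW\in\mathcal B$, and $\mathbb E[ZW^\top]=\mathrm{Id}$.

**Step 2: Construction of the policy.** Epoch $\ell=0,1,\dots$ has length $N=2^\ell$ and threshold $\tau=\tau_\ell=\Lambda m/\sqrt N$. The constant $\Lambda\ge3$ is fixed in Claim 3.5.

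The epoch uses a reference vector $X_\ell=\sum_ix_iE_i\in\Theta$. We set $X_\ell=0$ for $\ell\le\ell_0:=\lceil\log_2m\rceil$. Let $I=\{i:x_i>\tau\}$ and $k=|I|$. For $J\subseteq I$, write
$$T_J=\sum_{i\in J}E_i,\qquad P_J=\prod_{i\in J}P_{E_i},\qquad T=T_I .$$
In each round, draw a fresh $W_t$ and an independent uniform $u_t\in(0,1)$, and play
$$A_t=T_{J_t}+P_{J_t}W_t,\qquad J_t=\{i\in I:u_tx_i>\tau\}.$$
This action lies in $\mathcal B$ by (R2). Index $i$ is dropped with probability $\tau/x_i$.

Let $\Pi=\mathbb E_uP_J$. It is invertible because $J=\emptyset$ with positive probability. At the end of an epoch $\ell\ge\ell_0$, compute
$$\tilde\theta=\frac1N\sum_ty_t\,\Pi^{-1}P_{J_t}Z_t .$$
Define an estimated loss and a measure of estimation error by
$$h(A)=\sum_{i\in I}(x_i-\tau)(1-\langle A,E_i\rangle)+\tau k,$$
$$\mathcal E(Y)=\max_{A\in\mathcal B}\Big(|\langle A-T,Y\rangle|-\frac{h(A)+\tau R(A)}{64}\Big)_+ .$$
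Let $X_{\ell+1}$ minimize $\mathcal E(\tilde\theta-X)$ over $X\in\Theta$. A measurable minimizer exists because $\Theta$ is closed and $\mathcal E$ is continuous and coercive. In an additive model, we simply take $X_{\ell+1}=\tilde\theta$.

**Claim 3.5.** *If $\Lambda$ is large enough in terms of $L$, then for $\ell\ge\ell_0$, conditionally on the earlier epochs,*
$$\mathbb E\,\mathcal E(\tilde\theta-\theta)\le\tau k/64+\tau .$$

The proof is in Appendix B.

**Step 3: Comparison of estimated and true loss.** Put
$$g(A)=R(\theta)-\langle A,\theta\rangle,\qquad \rho_\ell(A)=g(A)+\tau_\ell R(A),\qquad f_\ell=\phi_{\tau_\ell}(\theta).$$
By Lemma 3.3, $\min_{\mathcal B}\rho_\ell=f_\ell$. Let $e_\ell\ge0$ be the least number such that
$$|\langle A-A',X_\ell-\theta\rangle|\le\tfrac14\big(\rho_\ell(A)+\rho_\ell(A')\big)+e_\ell\quad\text{for all }A,A'\in\mathcal B.\tag{3}$$

By (2), and since $x_i\le\tau$ outside $I$, we have $h(A)\le\langle T-A,X_\ell\rangle+\tau R(A)$. With (3), this gives
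$$h(A)+g(T)\le\tfrac54\rho_\ell(A)+\tfrac14\rho_\ell(T)+e_\ell .$$
Since $h(A)\ge\tau k=\tau R(T)$, the left side is at least $\rho_\ell(T)$. Absorbing the term $\frac14\rho_\ell(T)$ yields
$$\rho_\ell(T)\le h(A)+g(T)\le2\rho_\ell(A)+2e_\ell .\tag{4}$$
Minimizing over $A$, we obtain
$$\tau k\le\rho_\ell(T)\le2f_\ell+2e_\ell .\tag{5}$$

**Step 4: Contraction of the error.** Let $\ell\ge\ell_0$. Since $\theta\in\Theta$, we have $\mathcal E(\tilde\theta-X_{\ell+1})\le\mathcal E(\tilde\theta-\theta)$. Using (4), for every $A\in\mathcal B$,
$$|\langle A-T,X_{\ell+1}-\theta\rangle|\le\frac{h(A)+\tau R(A)}{32}+2\mathcal E(\tilde\theta-\theta)\le\frac{3\rho_\ell(A)}{32}+\frac{e_\ell}{16}+2\mathcal E(\tilde\theta-\theta).$$
Add this inequality for $A$ and $A'$, and use $\rho_\ell\le\sqrt2\rho_{\ell+1}$. This gives
$$e_{\ell+1}\le e_\ell/8+4\mathcal E(\tilde\theta-\theta).$$
Put $\beta_\ell=f_\ell+\tau_\ell$. Claim 3.5 and (5) imply
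$$\mathbb Ee_{\ell+1}\le\tfrac14\mathbb Ee_\ell+4\beta_\ell .$$
For $\ell\le\ell_0$ we have $X_\ell=0$, so $e_\ell\le2\le\tau_\ell$. Since $\beta_\ell\le\sqrt2\beta_{\ell+1}$, induction gives $\mathbb Ee_\ell\le10\beta_\ell$ for every $\ell$.

**Step 5: Regret of the policy.** As $W_t$ is centered, the expected regret of a round is $\mathbb Eg(T_J)\le\mathbb E\rho_\ell(T_J)$. From (3) and $R(T_J)\le R(T)$,
$$\tfrac34\rho_\ell(T_J)\le\tfrac54\rho_\ell(T)+\langle T-T_J,X_\ell\rangle+e_\ell .$$
The dropping probabilities give $\mathbb E_u\langle T-T_J,X_\ell\rangle=\tau k$. By (5), the expected regret of the round is at most $6f_\ell+8\mathbb Ee_\ell\le86\beta_\ell$.

If some coefficient of $\theta$ is at least $\tau_\ell$, then $\beta_\ell\le2f_\ell$. Otherwise $f_\ell=R(\theta)$, and every action has regret at most $2f_\ell$. In both cases the expected regret is at most $172f_\ell$.

Finally, the threshold in round $t$ is at most $\sqrt2\Lambda m/\sqrt t$. For each coefficient $\sigma$,
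$$\sum_{t\le n}\min\big(\sigma,\sqrt2\Lambda m/\sqrt t\big)\le\min(n\sigma,\,3\Lambda m\sqrt n).$$
Summing over coefficients and blocks completes the proof. $\square$

### 3.3 General minimax lower bound

A policy can have zero regret at any one parameter, so a lower bound needs a class of alternatives. For $\theta,\theta^0\in\Theta$, write $\theta\preceq\theta^0$ if
$$\phi_\tau(\theta_b)\le\phi_{2\tau}(\theta_b^0)\quad\text{for all blocks }b\text{ and all }\tau>0.$$
The right side is the value of $\phi_\tau$ obtained by splitting each coefficient of $\theta^0_b$ into two halves. Letting $\tau\to\infty$ gives $R(\theta)\le R(\theta^0)$. Letting $\tau\to0$ shows that $\theta$ has at most twice as many components as $\theta^0$.

**Theorem 3.6.** *Suppose each block either comes from an additive model or is a tensor block with largest side at least 3. For all $n\ge1$ and all $\theta^0\in\Theta$ with $R(\theta^0)\le1$,*
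$$c\,\Phi_n(\theta^0)\le\inf_\pi\sup_{\theta\preceq\theta^0}R_n^\pi(\theta)\le C\,\Phi_n(\theta^0).$$
*The constants depend only on the largest tensor order. They are universal for additive models.*

*Proof.* If $\theta\preceq\theta^0$, then $\Phi_n(\theta)\le2\Phi_n(\theta^0)$. The upper bound thus follows from Theorem 3.4.

**Step 1: Reduction to one block.** We draw the block parameters independently. Once the other blocks are fixed, any policy induces a randomized policy for the remaining block. Hence lower bounds on the Bayesian regret add over blocks.

Fix a block in which $\theta^0=\sum_i\sigma_iE_i\neq0$. For a small constant $\gamma\le1/3$, set
$$\varepsilon_i=\gamma\min(\sigma_i,m/\sqrt n),\qquad\bar\varepsilon=\sum_i\varepsilon_i .$$
It suffices to find a prior on $\{\theta\preceq\theta^0\}$ that forces expected regret $c\bar\varepsilon$ in every round.

**Step 2: Parameters in an additive block.** Draw $\xi_i$ independently and uniformly from the unit sphere of $\mathbb W_{E_i}\oplus\mathbb R^2$. Let $Y_i$ be its component in $\mathbb W_{E_i}$, and set $\theta=\sum_i\varepsilon_iY_i$. By Theorem 3.1, $Y_i$ is 2-succinct, so $R(Y_i)\le\sqrt2$.

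To check $\theta\preceq\theta^0$, fix $\tau$ and let $\theta'$ collect the $j$ terms with $\sigma_i>2\tau$. It is $2j$-succinct by Theorem 3.1. In Lemma 3.3, take $A$ to be the sum of the units in such a decomposition of $\theta'$. Then
$$\phi_\tau(\theta)\le2R(\theta-\theta')+2j\tau\le\sum_{\sigma_i\le2\tau}\sigma_i+2j\tau=\phi_{2\tau}(\theta^0).$$

**Step 3: Optimal and attainable reward.** Put $Y=\sum_iY_i$. By Theorem 3.1(3) and Section 2.2, $\langle Y,F\rangle$ is sub-Gaussian with variance proxy $144/m$ for each unit $F$. Hence (R3) gives $\mathbb EQ(Y)^2\le C$.

We also have $\mathbb E\|Y_i\|^2=m/(m+2)\ge1/3$ and $R(\theta)\le\sqrt2\bar\varepsilon$. Therefore
$$\bar\varepsilon/3\le\mathbb E\langle Y,\theta\rangle\le\mathbb E[Q(Y)R(\theta)]\le C\sqrt{\bar\varepsilon\,\mathbb ER(\theta)} .$$
Thus $\mathbb ER(\theta)\ge c_0\bar\varepsilon$ for a universal $c_0>0$.

Lemma 2.1 applies with $v=1/m$ and $\lambda=2\sum_i\varepsilon_i^2$. It bounds the expected reward of every round by $2\gamma\bar\varepsilon$. For $\gamma\le c_0/4$, the regret per round is at least $c_0\bar\varepsilon/2$.

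**Step 4: Tensor blocks.** Suppose the first side $d_1$ is the largest. Write $E_i=u_i\otimes F_i$, draw $U$ uniformly from $SO(d_1)$, and set
$$\theta=\sum_i\varepsilon_i(Uu_i)\otimes F_i .$$
This tensor is centered and orthogonally decomposable. It satisfies $\theta\preceq\theta^0$ and $R(\theta)=\bar\varepsilon$.

For $A\in\mathcal B$, the contraction $w_i$ of $A$ with $F_i$ has length at most one, and
$$\langle A,\theta\rangle=\Big\langle U,\sum_i\varepsilon_iw_iu_i^\top\Big\rangle .$$
Lemma 2.1 therefore applies with $\lambda=\sum_i\varepsilon_i^2$ and $v\le12/d_1\le12q/m$. The expected reward is at most $12q\gamma\bar\varepsilon$. Taking $\gamma=1/(24q)$ finishes the proof. $\square$

## 4 Applications

Throughout this section the action set is $\mathcal B$. Let $r$ be the largest number of components of a vector in $\Theta$.

### 4.1 Sparse, low-rank and tensor bandits

**Corollary 4.1.** *In the setting of Theorem 3.6, suppose all blocks have size $m$, and let $2\le s\le r$. The minimax regret over the $s$-succinct $\theta\in\Theta$ with $R(\theta)\le1$ is of order $\min(n,sm\sqrt n)$. One policy attains this order for all $s$ and $n$.*

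*Proof.* These parameters have $\Phi_n(\theta)\le\min(n,sm\sqrt n)$. For the lower bound, apply Theorem 3.6 to a $\theta^0$ with $\lfloor s/2\rfloor$ equal coefficients that sum to one. $\square$

The rows of Table 1 follow by computing $m$.

- **Entry-sparse vectors.** The blocks are the coordinates, so $m=1$.
- **Group-sparse matrices.** The blocks are the rows, so $m=d_2$.
- **Low-rank matrices.** The model is additive by the singular value decomposition. For $E=uv^\top$, the projection defined in Appendix A is $P_EY=(\mathrm{Id}-uu^\top)Y(\mathrm{Id}-vv^\top)$. Hence $m=d_1+d_2-1$.
- **Orthogonally decomposable tensors.** Lemma 3.2 gives $d\le m\le qd$, where $d$ is the largest side.

**Remark.** The ball $\mathcal B$ is an allowed action set in [21], so these are also lower bounds for the worst-case problem studied there. For low-rank matrices and $n\ge s^2(d_1+d_2)^2$, the order exceeds the $\sqrt{d_1d_2n}$ term of [21] by a factor of at least $s$.

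### 4.2 Approximately succinct bandits

**Corollary 4.2.** *In the setting of Theorem 3.6, suppose all blocks have size $m$. Let $0<p<1$, $n\ge m^2$ and $r\ge(\sqrt n/m)^p$. The minimax regret over $\{\theta\in\Theta:\sum_{b,i}\sigma_{b,i}^p\le1\}$ is of order $m^{1-p}n^{(1+p)/2}$, with constants that may also depend on $p$. The policy of Theorem 3.4 attains it without knowing $p$.*

*Proof.* The upper bound follows from $\min(n\sigma,m\sqrt n)\le(n\sigma)^p(m\sqrt n)^{1-p}$.

For the lower bound, put $\delta=m/\sqrt n$. Let $\theta^0$ have $\lfloor\delta^{-p}\rfloor$ coefficients equal to $2^{-1/p}\delta$. Integrating the definition of $\theta\preceq\theta^0$ against $\tau^{p-2}d\tau$ gives
$$\sum\sigma(\theta)^p\le2^{1-p}\sum\sigma(\theta^0)^p\le1 .$$
So all these alternatives belong to the class. Theorem 3.6 now applies, and $\Phi_n(\theta^0)\ge2^{-1-1/p}n\delta^{1-p}$. $\square$

### 4.3 Bandits without regularity

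In a general succinctness model, the information–regret trade-off of [8, 21] can persist even on the full action set.

**Proposition 4.3.** *For every $n\ge2$ there is a model with $O(n^{1/3}\log n)$ units in which every policy on $\mathcal B$ has regret at least $n^{2/3}/40$ for some 2-succinct $\theta$ with $R(\theta)\le1$.*

*Proof.* Take the least $d=4^{h+1}\ge n^{1/3}$ with $h\ge0$ an integer, and let $\mathbb V=\mathbb Re_0\oplus\mathbb R^d$. For each $\psi\in\{1,\frac12,\dots,2^{-h}\}$, let $\mathcal Z_\psi$ be an orthonormal basis of $\mathbb R^d$ formed from Hadamard blocks of size $4/\psi^2$. The units are
$$\pm e_0,\qquad\pm e_j,\qquad\pm\sqrt{1-\psi^2}\,e_0\pm\psi z\quad(z\in\mathcal Z_\psi).$$
Since $\|z\|_\infty=\psi/2$ and $\sqrt{1-\psi^2}+\psi^2/2\le1$, each pair $\{e_0,e_j\}$ is a support.

An action $ae_0+w\in\mathcal B$ satisfies $\psi|\langle z,w\rangle|\le1-|a|+\psi^2$ for all $z\in\mathcal Z_\psi$. Choose the smallest available $\psi\ge\sqrt{1-|a|}$ and sum squares over its basis. This gives
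$$\|w\|^2/d\le4\psi^2\le16(1-a+1/d).$$

We may assume that the regret at $e_0/2$, which equals $\frac12\mathbb E\sum_t(1-a_t)$, is at most $n^{2/3}$. Consider the $2d$ alternatives $e_0/2\pm\varepsilon e_j$ with $\varepsilon=n^{-1/3}/20$. The average KL divergence from $e_0/2$ to them is at most
$$8\varepsilon^2(2n^{2/3}+n/d)\le0.06 .$$
By Pinsker's inequality, the average total variation distance is below $1/4$.

The statistic $\pm n^{-1}\sum_tw_{t,j}$ lies in $[-1,1]$, and under $e_0/2$ it averages to zero over the two signs. Its average expectation under the corresponding alternatives is therefore at most $1/2$. Some alternative thus has regret at least $n\varepsilon/2$. $\square$

## 5 Future Work

Our results concern the full action set. They do not determine the worst-case regret over all of its subsets. For tensors, we treat only orthogonally decomposable parameters, and we make no claim that the policy is computationally efficient. It would be interesting to handle arbitrary tensor supports, and to characterize exactly which models exhibit the behavior of Proposition 4.3.

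## A Proofs of succinctness-related results

Sections A.1–A.6 prove Theorem 3.1. Call two units *compatible* if they form a support. Let $\mathbb K_E$ be the span of the units compatible with $E$, and let $P_E$ be the orthogonal projection onto it. Put $\mathbb W_E=\mathbb K_E^\perp$ and $\mathbb T_E=\mathbb W_E\cap E^\perp$. Then
$$\mathbb V=\mathbb RE\oplus\mathbb T_E\oplus\mathbb K_E .$$

### A.1 Removing a leading unit

**Lemma A.1.** *For units $E,F$ in an additive model:*

*(a) $R(P_EF)\le1-|\langle E,F\rangle|$. Consequently, $\pm E+P_EY\in\mathcal B$ for every $Y\in\mathcal B$.*

*(b) If $E$ maximizes $\langle X,\cdot\rangle$ on $\mathcal U$, then $X=Q(X)E+P_EX$.*

*Proof.* Let $p=\langle E,F\rangle$ and $0<t<1$. Take any decomposition of $E+tF$, and write it as $c_tE_t+tY_t$ with $E_t$ leading. Then
$$1+tp\le c_t,\qquad c_t+tR(Y_t)=R(E+tF)\le1+t .$$
Hence $R(Y_t)\le1-p$, $|c_t-1|\le t$ and $\|E_t-E\|\le4t$.

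Along a sequence $t\to0$, the units and coefficients of $Y_t$ converge. The limit $Y_0$ lies in $\mathbb K_E$ and has $R(Y_0)\le1-p$.

If $G$ is compatible with $E$, then $|\langle G,E_t\rangle|\le1-\langle E,E_t\rangle=O(t^2)$. Pair the decomposition with $G$, divide by $t$ and pass to the limit. This gives $\langle G,F\rangle=\langle G,Y_0\rangle$, so $Y_0=P_EF$. Applying the same bound to $-F$ proves the first part of (a). The second part follows by pairing with any unit $F$.

For (b), note that $c_t=\langle E_t,E+tF\rangle\le1+t\langle E_t,F\rangle$. Therefore
$$Q(X)+t\langle X,F\rangle\le(1+t\langle E_t,F\rangle)Q(X)+t\langle X,Y_t\rangle .$$
Cancel $Q(X)$, divide by $t$ and pass to the limit. We get $\langle X-Q(X)E-P_EX,F\rangle\le0$ for every unit $F$. As $\mathcal U$ is symmetric and spanning, (b) follows. $\square$

By (a), every unit in $\mathbb K_E$ is compatible with $E$. By induction on signed sums, (a) also shows that pairwise compatible units form a support.

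### A.2 Existence of decompositions

Let $X$ be a combination of $k$ units. Among the representations $X=\sum_{i\le k}a_iE_i$ with $a_i\ge0$, minimize $\sum a_i$. Among the minimizers, maximize $\sum a_i^2$. Both extrema exist by compactness.

Take two terms $aE$ and $bF$ with $a\ge b>0$. By additivity, $aE+bF=xG+yG'$ over a support, where $x\ge y\ge0$ and a term may be absent. We have $x+y=R(aE+bF)\le a+b$. The choice of representation then forces
$$x+y=a+b,\qquad x^2+y^2\le a^2+b^2 .$$
Thus $x\le a$ and $y>0$. Comparing squared lengths also gives $\langle E,F\rangle\le0$.

The vector $S=G+G'$ lies in $\mathcal B$ and has inner product $a+b$ with $aE+bF$. Hence $\langle S,E\rangle=\langle S,F\rangle=1$. Then $2\le\sqrt2\|E+F\|$, which gives $\langle E,F\rangle\ge0$.

So $E\perp F$. Since $Q(aE+bF)=x\le a$, the unit $E$ is a maximizer for this vector. Lemma A.1(b) gives $F\in\mathbb K_E$. All units with positive coefficients are therefore pairwise compatible, which proves part 1.

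### A.3 Proof of (R2)

We first show:

$(*)$ *Every $Y\in\mathbb K_E$ has a decomposition into units compatible with $E$.*

Take $\lambda>Q(Y)$. For a unit $G$ with $p=\langle E,G\rangle$, Lemma A.1(a) gives
$$\langle\lambda E+Y,G\rangle\le\lambda p+Q(Y)(1-|p|).$$
This is less than $\lambda$ unless $G=E$. So the leading term in a decomposition of $\lambda E+Y$ is $\lambda E$, and the remaining terms prove $(*)$.

Now let $F$ and $G$ be units in $\mathbb K_E$. In the proof of Lemma A.1, use the decompositions of $F+tG$ given by $(*)$. Their limit shows that $P_FG\in\mathbb K_E$. Thus $P_F$ preserves $\mathbb K_E$, and so it commutes with $P_E$.

For a support, $P_{E_i}E_j=E_j$ for $i\ne j$ by definition. Each map $Y\mapsto E_i+P_{E_i}Y$ sends $\mathcal B$ into itself. Their composition is $Y\mapsto\sum_iE_i+PY$, which proves (R2).

### A.4 Curvature and proof of (R1)

**Lemma A.2.** *If $H\in\mathbb T_E$, then $R(E+H)\le1+4\|H\|^2$. Moreover, a leading unit $F$ of $E+H$ satisfies $R(E+H-F)\le4\|H\|^2$.*

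*Proof.* The function $\varphi(t)=R(E+tH)-1$ is convex. Its right derivative at zero is
$$\max\{\langle A,H\rangle:A\in\mathcal B,\ \langle A,E\rangle=1\},$$
which is zero by Lemma A.1(b).

Let $S_t$ be the sum of the units in a decomposition of $E+tH$, and let $F_t$ be leading. The vector $S_t$ is a subgradient of $R$ there, so $\varphi'(t)=\langle S_t,H\rangle$ almost everywhere. The support inequality gives $\langle S_t,E\rangle\ge2\langle F_t,E\rangle-1$. Therefore
$$t\varphi'(t)-\varphi(t)=1-\langle S_t,E\rangle\le\|F_t-E\|^2\le4t^2\|H\|^2 ,$$
where the last step holds because $F_t$ is a nearest unit to $E+tH$. Integrating $(\varphi/t)'\le4\|H\|^2$ over $(0,1]$ proves the first assertion.

The leading coefficient of $E+H$ is at least one. Hence $R(E+H-F)=R(E+H)-1$, which proves the second. $\square$

Let $A\in\mathcal B$, put $\delta=1-\langle A,E\rangle\le2$, and let $H$ be the component of $A$ in $\mathbb T_E$. Pairing $A$ with $E+H/8$ gives $\|H\|^2\le16\delta$. Thus
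$$\|P_E^\perp A-E\|^2=\delta^2+\|H\|^2\le18\delta ,\tag{6}$$
which is (R1).

### A.5 Proof of part 3

By Lemma A.2, every $H\in\mathbb T_E$ is a limit of vectors $(F_t-E)/t$ with $F_t\in\mathcal U$. Each vector in $\mathbb W_E$ is thus a limit of combinations of two units, and so it is 2-succinct. Hence $R\le\sqrt2\|\cdot\|$ on $\mathbb W_E$. By duality, $\|P_E^\perp A\|^2\le2$ for $A\in\mathcal B$.

Next we show that, for all units $E,F$,
$$\|P_E^\perp F\|^2\le72\|P_F^\perp E\|^2 .\tag{7}$$
Let $\delta=\|P_F^\perp E\|$. We may assume $\delta<1$. By $(*)$, the vector $P_FE$ has a leading unit $G$ compatible with $F$. As $G$ is a nearest unit to $P_FE$, we have $\|G-E\|\le2\delta$. The vectors $G\pm F$ lie in $\mathcal B$, and
$$1-\langle G\pm F,E\rangle\le2(1-\langle G,E\rangle)\le4\delta^2 .$$
Applying (6) to both vectors and subtracting proves (7).

Finally, for a support $\{E_i\}$ and independent random signs $\zeta_i$,
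$$\sum_i\|P_{E_i}^\perp F\|^2\le72\sum_i\|P_F^\perp E_i\|^2=72\,\mathbb E\Big\|P_F^\perp\sum_i\zeta_iE_i\Big\|^2\le144 .$$

### A.6 Blocks and proof of (R3)

**Step 1: The map $E\mapsto P_E$ is continuous.** Let $E_j\to E$. By $(*)$ and compactness, a limit of vectors in $\mathbb K_{E_j}$ lies in $\mathbb K_E$.

A limit $H$ of vectors in $\mathbb T_{E_j}$ satisfies $R(E+tH)\le1+4t^2\|H\|^2$ for all real $t$. Pairing with $E+Y$, for $Y\in\mathbb K_E\cap\mathcal B$, gives $\langle E+Y,H\rangle=0$. Hence $H\in\mathbb T_E$.

Every limit point of $P_{E_j}$ is thus an orthogonal projection with range in $\mathbb K_E$ and kernel in $\mathbb W_E$. It must equal $P_E$.

**Step 2: Short chains.** Let $p=\langle E,F\rangle$. By Lemma A.1(a), the component of $E$ in $\mathbb T_F$ has squared length at least
$$1-p^2-(1-|p|)^2=2|p|(1-|p|).\tag{8}$$

Fix $E$, a number $\delta>0$, and a unit $F_0$ with $\langle E,F_0\rangle>0$. Let $F$ maximize
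$$\arcsin\sqrt{\langle E,F\rangle}-\tfrac12\|F-F_0\|$$
over the units with $\langle E,F\rangle\ge0$ and $\|F-F_0\|\le\delta$. Comparison with $F_0$ shows that $\langle E,F\rangle>0$.

Suppose that $F\ne E$ and $\|F-F_0\|<\delta$. Lemma A.2 lets us move within $\mathcal U$ in any direction of $\mathbb T_F$, up to a second-order error. By (8), some direction increases the arcsine at rate at least $1/\sqrt2>1/2$. This contradicts maximality.

So either $F=E$, or the arcsine has grown by at least $\delta/2$. Iterating, we join $F_0$ to $E$ in at most $\pi/\delta+1$ steps of length at most $\delta$.

Let $\mathcal C_E$ be the closure of $\{F\in\mathcal U:\langle E,F\rangle>0\}$. It is compact and is chain-connected at every scale, so it is connected.

**Step 3: Separation of blocks.** Let $\mathcal D=\mathcal U\setminus(\mathcal C_E\cup-\mathcal C_E)$. This is the relatively open set of units near which $\langle E,\cdot\rangle$ vanishes on $\mathcal U$. We show that $\mathcal D$ is also closed.

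For $G\in\mathcal D$, Lemma A.2 gives $E\perp\mathbb W_G$, so $E$ and $G$ are compatible. Thus $\mathcal D\subseteq\mathbb K_E$. Applying Lemma A.2 again gives $\mathbb W_G\subseteq\mathbb K_E$. By Step 1, this inclusion holds for every $G$ in the closure of $\mathcal D$.

Fix such a $G$, and let $F$ be a unit close to it. By $(*)$, choose a leading unit $F^*\in\mathbb K_E$ of $P_EF$. Then $F^*\to G$ as $F\to G$. By Section A.3, $P_E^\perp P_{F^*}^\perp$ is an orthogonal projection. It tends to zero, so it vanishes when $F$ is close enough to $G$. For such $F$ we have $\mathbb W_{F^*}\subseteq\mathbb K_E$.

Consequently $P_E^\perp F$ is orthogonal to $\mathbb T_{F^*}$. So is $P_EF$, by Lemma A.1(b). Hence $F\perp\mathbb T_{F^*}$. Since $\langle F,F^*\rangle$ is close to one, (8) forces $F=F^*$. Thus $\langle E,\cdot\rangle$ vanishes near $G$, and $G\in\mathcal D$.

It follows that $\mathcal C_E\cup-\mathcal C_E$ is open and closed. It is therefore the union of the connected components of $E$ and $-E$. These sets partition $\mathcal U$ into mutually orthogonal parts, and their spans are the blocks.

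The other blocks lie in $\mathbb K_E$, so $\mathbb W_E$ lies in the block of $E$. By Step 1 and $P_{-E}=P_E$, its dimension $m$ is constant on that block. A vector in a block has nonzero inner product with each unit of its decomposition, so those units also lie in the block.

**Step 4: A small net.** In one block, let $\mathcal N$ be a maximal $\delta$-separated set of units, with $\delta=1/20$. If $F,G\in\mathcal N$ are within $3\delta$, then $\|P_FG\|\le9\delta^2/2$ by Lemma A.1(a).

For fixed $F$, the projections of all such $G$ onto $\mathbb W_F$ are therefore $\delta/2$-separated. They lie in a ball of radius $3\delta$, so a volume comparison shows that there are at most $13^m$ of them.

By Step 2, every unit of the block is within 65 steps of length at most $\delta$ from $E$ or $-E$. Replacing the points of a chain by nearest net points gives steps of length at most $3\delta$. Hence $|\mathcal N|\le2\cdot13^{65m}$.

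A difference of two units is 2-succinct, so
$$Q(X)\le\max_{F\in\mathcal N}\langle X,F\rangle+\sqrt2\,\delta\,Q(X).$$
This proves the first part of (R3) and shows that $\mathcal N$ spans the block. A decomposition therefore has at most $|\mathcal N|$ terms, so $R\le|\mathcal N|Q$. This completes the proof of Theorem 3.1. $\square$

### A.7 Proof of Lemma 3.2

For $E=u_1\otimes\dots\otimes u_q$, let $\mathbb W_E$ be spanned by the tensors obtained by replacing one factor of $E$. Its dimension is $m$. Let $P_E$ project onto its orthogonal complement.

**(R1).** Let $A\in\mathcal B$ and $a=\langle A,E\rangle$. Contracting $A$ with all factors except $u_l$ gives a vector $au_l+w_l$ of length at most one, where $w_l\perp u_l$. Hence
$$\|P_E^\perp A-E\|^2=(1-a)^2+\sum_l\|w_l\|^2\le(2+2q)(1-a).$$

**(R2).** Write a unit as $F=\bigotimes_l(c_lu_l+h_l)$ with $h_l\perp u_l$. Then $P_EF$ consists of the terms with at least two factors $h_l$. Also, $\|h_l\|^2\le2(1-|\langle E,F\rangle|)$. Therefore
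$$R(P_EF)\le2^{q+1}(1-|\langle E,F\rangle|).\tag{9}$$

For a nonempty admissible family, choose bases in which $E_i=e_i\otimes\dots\otimes e_i$. The projection $P_{E_i}^\perp$ keeps the entries with at least $q-1$ indices equal to $i$. As $q\ge3$, these sets of entries are disjoint. So the projections commute, and $P_{E_i}E_j=E_j$ for $i\neq j$.

For $Y\in\mathcal B$, the tensor $Y-PY$ is the sum of $q$ tensors, one per mode, minus $q-1$ times a diagonal tensor. Up to the order of modes, each of these tensors has the form $\sum_iw_i\otimes e_i\otimes\dots\otimes e_i$ with $\|w_i\|\le1$. Cauchy–Schwarz in two of the modes shows that each lies in $\mathcal B$. Hence $Q(PY)\le2q$.

For a unit $F$, let $p_i=|\langle F,E_i\rangle|$, and let $p=p_j$ be the largest. The arithmetic–geometric mean inequality gives $\sum_ip_i^{2/q}\le1$. Therefore
$$\sum_ip_i\le p^{1-2/q}\le p^{1/3}\le1-\frac{1-p}3 .$$
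In particular, admissible families are supports. By (9),
$$|\langle PY,F\rangle|=|\langle PY,P_{E_j}F\rangle|\le q\,2^{q+2}(1-p).$$
These two bounds prove (R2) for $L\ge3q\,2^{q+2}$.

**(R3).** Let $\mathcal N$ be the product of $1/(2q)$-nets of the $q$ unit spheres. Replacing one factor at a time gives $Q(X)\le2\max_{F\in\mathcal N}|\langle X,F\rangle|$. We may take $|\mathcal N|\le(1+4q)^{\sum_ld_l}$, and $\sum_ld_l\le qm$. Finally, expanding in coordinates gives $R(X)\le(\prod_ld_l)\,Q(X)\le e^mQ(X)$. $\square$

## B Proof details for Theorem 3.4

We prove Claim 3.5. Condition on the earlier epochs, so that the rounds of the current epoch are independent and identically distributed. Constants below depend on $L$ but not on $\Lambda$.

**Unbiasedness.** Given $J_t$, the only term of $y_t$ that depends on $W_t$ is $\langle W_t,P_{J_t}\theta\rangle$. Hence $\mathbb E[y_tP_{J_t}Z_t\mid J_t]=P_{J_t}\theta$. The error $\Xi=\tilde\theta-\theta$ is therefore centered.

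**Joint eigenspaces.** For $S\subseteq I$, consider the subspace on which $P_{E_i}$ vanishes for $i\in S$ and is the identity for $i\in I\setminus S$. By (R2), these subspaces form an orthogonal decomposition of the block. Write $Y_S$ for the component of $Y$ in this subspace, and $d_S$ for its dimension. Then $\sum_{S\ne\emptyset}d_S\le km$.

For $S\ne\emptyset$, put $x_S=\max_{i\in S}x_i$. On the corresponding subspace, $P_J$ is the identity when $u\le\tau/x_S$ and is zero otherwise. So $\Pi$ acts there as the scalar $\tau/x_S$. For $S=\emptyset$, both $P_J$ and $\Pi$ act as the identity.

**Directions that meet the estimated support.** Using $|y_t|\le1+|\eta_t|$ and the independence of $\eta_t$, $u_t$ and $Z_t$,
$$\mathbb E\|\Xi_S\|^2\le\frac{Cm\,d_S\,x_S}{N\tau}\qquad(S\ne\emptyset).$$
Thus $V=\sum_{S\ne\emptyset}\|\Xi_S\|^2/x_S$ satisfies
$$\mathbb EV\le\frac{Cm^2k}{N\tau}=\frac{C\tau k}{\Lambda^2}.\tag{10}$$
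For $A\in\mathcal B$, the identity $P_{E_i}^\perp T=E_i$ and (R1) give
$$\sum_{S\ne\emptyset}x_S\|(A-T)_S\|^2\le\sum_{i\in I}x_i\|P_{E_i}^\perp A-E_i\|^2\le L\sum_{i\in I}x_i(1-\langle A,E_i\rangle)\le2Lh(A).$$
Since $T_\emptyset$, the component of $T$ for $S=\emptyset$, is zero, Cauchy–Schwarz yields
$$|\langle A-T,\Xi\rangle|\le\sqrt{2Lh(A)V}+Q(\Xi_\emptyset)R(A).$$
Now $\sqrt{2LhV}\le h/64+32LV$, and $R(A)\le e^{Lm}$ by (R3). Hence
$$\mathcal E(\Xi)\le32LV+e^{Lm}\big(Q(\Xi_\emptyset)-\tau/64\big)_+ .\tag{11}$$

**The remaining directions.** For $F\in\mathcal N$, the variable $\langle F,\Xi_\emptyset\rangle$ is the average of $N$ centered copies of $y_t\langle F_\emptyset,Z_t\rangle$. This is a product of two sub-Gaussian variables, so its sub-exponential norm is at most $C\sqrt m$.

Since $\ell\ge\ell_0$, we have $N\ge m$. Bernstein's inequality and (R3) give, for $z\ge1$,
$$\mathbb P\Big(Q(\Xi_\emptyset)>\frac{2z\tau}{\Lambda}\Big)\le2e^{Lm}\exp\big(-c\min(z^2m,z\sqrt{Nm})\big)\le2e^{(L-cz)m}.$$
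For $\Lambda\ge128$, integration over $z\ge\Lambda/128$ bounds the expectation of the last term in (11) by
$$\frac{4\tau}{c\Lambda m}\,e^{(2L-c\Lambda/128)m}.$$
If $\Lambda$ is large enough in terms of $L$, this is at most $\tau$, and (10) gives $32L\,\mathbb EV\le\tau k/64$. Taking expectations in (11) proves the claim. $\square$
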